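# AN ELEMENTARY CONVERGENCE PROOF FOR A SMOOTHING NEWTON METHOD FOR SUMS OF EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing Newton method of Qi and Zhou [*SIAM J. Optim.*, 11 (2000), pp. 389–410] for minimizing $f(x)=\sum_{i=1}^m\|b_i-A_i^Tx\|$, where $[A_1,\dots,A_m]$ has full row rank. We give a short, self-contained proof of their main result: the iterates are bounded, every accumulation point is optimal, and the convergence is quadratic if the limiting Jacobians at an accumulation point are nonsingular. Boundedness follows by completing a square in a duality gap inequality. An explicit formula for a tangent plane replaces the theory of semismooth functions. We also show that one corollary in that paper, for solutions at which no norm vanishes, is false as stated, and we prove it under the added assumption that the minimizer is unique.

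**Key words.** sum of norms, smoothing Newton method, duality gap, global convergence, quadratic convergence

**AMS subject classifications.** 90C33, 90C30, 65H10

## 1. Introduction

Given $b_1,\dots,b_m\in R^d$ and $A_1,\dots,A_m\in R^{n\times d}$, we are concerned with the problem

$$\min_{x\in R^n} f(x),\qquad f(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=b_i-A_i^Tx. \tag{1.1}$$

Our only standing assumption is that $A=[A_1,\dots,A_m]$ has rank $n$. Facility location problems and shortest network problems with a fixed topology have this form.

Methods for (1.1) include the projected Newton method of Overton [9] and the barrier and interior-point methods of [1, 2]. Qi and Zhou [15] adapted the smoothing Newton method of Qi, Sun, and Zhou [12] to this problem. Their main result is that the method converges globally [15, Theorem 4.6] and, under a nonsingularity condition, quadratically [15, Theorem 4.8]. Further algorithms for (1.1) were given in [13, 17]; the one in [17] attains a quadratic rate without strict complementarity.

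The proof in [15] draws on several other papers. Its global part uses strong duality [1], properties of the iteration from [12, 16], and an argument of H.-D. Qi [10], which is not reproduced. In that line of work one first shows that the residual tends to zero and then deduces boundedness of the iterates from boundedness of the solution set. A usual tool for the second step is the mountain pass theorem, as in Facchinei and Kanzow [5]. The local part uses semismooth analysis [11, 14], the strong semismoothness of a smoothed plus function [12], and a composition theorem [6].

In this paper we prove Theorems 4.6 and 4.8 of [15], for the same algorithm and with no added hypothesis, using only calculus and linear algebra. Two observations shorten the proof.

- The algorithm keeps its parameter $t$ above a fixed multiple of the squared residual $\|H\|^2$, while $f(x)$ is bounded in terms of $\|H\|$ and $\|H\|^2/t$ (Lemma 4.2). The iterates are therefore bounded before anything is known about their convergence. No information about the solution set is needed, and strong duality is a by-product.
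- The tangent plane of the smoothed maximum has a closed form at $t=0$; see (3.5). It gives directly the one remainder estimate that the quadratic rate requires.

The closest precedent we know for the first observation is due to Sun [16]. For monotone Lipschitz complementarity problems that have a solution, he obtained bounded iterates by suitably coupling the regularization parameter to the residual. Charitha, Dutta, and Luke [3] avoided the mountain pass theorem for a different regularization scheme. The second observation starts from the classical entropy form of the log-sum-exp function; see, e.g., [8]. It is well known that a remainder estimate can replace differentiability in Newton's method [4, 7, 14]. Our line search argument and final Newton argument are the standard ones [11, 12], written out in full.

Qi and Zhou draw two corollaries from their main result. We prove [15, Theorem 4.12] as stated. We prove [15, Theorem 4.11] only for a unique minimizer, and we show that it is false if this assumption is simply omitted.

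Section 2 contains the duality gap inequality, and section 3 the estimates for the smoothing function. The main result is proved in section 4. Section 5 treats the two corollaries, section 6 gives the counterexample, and section 7 concludes.

As to notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $F'$ is the Jacobian of $F$. Vectors such as $b$, $y$, and $r(x)$ in $R^{md}$ consist of $m$ blocks in $R^d$. The projection onto the unit ball $B\subset R^d$ is $\Pi_B(s)=s/\max\{1,\|s\|\}$.

## 2. Some preliminaries

Since $A$ has rank $n$ and $f(x)\ge\|A^Tx\|-\|b\|$, the level sets of $f$ are bounded. The problem dual to (1.1) is

$$\max_{y\in Y}b^Ty,\qquad Y=\{y\in R^{md}: Ay=0,\ \|y_i\|\le1,\ i=1,\dots,m\}. \tag{2.1}$$

For all $x\in R^n$ and $y\in Y$,

$$b^Ty=y^Tr(x)\le f(x). \tag{2.2}$$

LEMMA 2.1. *Let $x\in R^n$, $y\in R^{md}$, and $w_i=\Pi_B(y_i+r_i(x))$ for $i=1,\dots,m$. Then*

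$$f(x)\le b^Tw-x^TAw+2\sqrt m\,\|y-w\|. \tag{2.3}$$

*Proof.* Either $y_i+r_i(x)-w_i$ is zero, or it is a positive multiple of $w_i$ and $\|w_i\|=1$. In both cases the function $g\mapsto\|g\|-w_i^Tg$ vanishes at this vector. The function is Lipschitz with constant 2, so

$$\|r_i(x)\|-w_i^Tr_i(x)\le2\|y_i-w_i\|.$$

Summing over $i$ gives (2.3). ∎

In particular, suppose that

$$Ay=0,\qquad y_i=\Pi_B(y_i+r_i(x)),\quad i=1,\dots,m. \tag{2.4}$$

Then $y\in Y$, and $f(x)\le b^Ty$ by (2.3). By (2.2), equality holds, $x$ solves (1.1), and $y$ solves (2.1).

## 3. The smooth approximation to $\Pi_B(s)$

For $t>0$ and $s\in R^d$, the smoothing function of [15] is

$$p(t,s)=\frac{s}{q(t,s)},\qquad q(t,s)=t\ln\big(e^{1/t}+e^{\rho/t}\big),\qquad\rho=\sqrt{\|s\|^2+t^2}.$$

It is extended to all $t$ by $q(0,s)=\max\{1,\|s\|\}$ and $q(-t,s)=q(t,s)$, so that $p(0,s)=\Pi_B(s)$. For $t>0$ both functions are $C^\infty$, and

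$$\max\{1,\rho\}<q\le\max\{1,\rho\}+t\ln2. \tag{3.1}$$

Hence $q$ and $p$ are continuous everywhere and $\|p\|\le1$.

For $t>0$ put $\lambda=e^{(\rho-q)/t}\in(0,1)$. Then $1-\lambda=e^{(1-q)/t}$, and therefore

$$E:=\frac{q-(1-\lambda)-\lambda\rho}{t}=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)\in(0,\ln2]. \tag{3.2}$$

Differentiation gives

$$\partial_tq=E+\frac{\lambda t}{\rho},\qquad\nabla_sq=\frac{\lambda s}{\rho},\qquad q\,p'=[\,0\ \ I_d\,]-p\,q'. \tag{3.3}$$

PROPOSITION 3.1.

(i) *For $t>0$ we have $\|q'\|\le2$ and $\|p'\|\le3$. Thus $q$ and $p$ are Lipschitz on $\{t\ge0\}$ with these constants.*

(ii) *For $t>0$ the matrix*

$$p'_s(t,s)=\frac1q\Big(I_d-\frac{\lambda ss^T}{q\rho}\Big) \tag{3.4}$$

*is symmetric, and its eigenvalues lie in $(0,1)$.*

*Proof.* Since $(t,s)/\rho$ is a unit vector, (3.3) gives $\|q'\|\le E+\lambda\le2$ and then $\|p'\|\le3$. It also gives (3.4). The eigenvalue bounds follow from $q>1$ and $\|s\|^2<q\rho$. ∎

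PROPOSITION 3.2. *Fix $s^*\in R^d$ and let $h=(t,s-s^*)$. As $h\to0$ with $t>0$,*

$$p(t,s)-p(0,s^*)-p'(t,s)h=O(\|h\|^2).$$

*Proof.* Let $a=\|s^*\|$, $q^*=\max\{1,a\}$, and $p^*=s^*/q^*$. Unstarred functions are evaluated at $(t,s)$. By (3.2) and (3.3),

$$q-q'h=1-\lambda+\lambda\,\frac{s^Ts^*}{\rho}. \tag{3.5}$$

We compare the right side with $q^*$.

First, $s^Ts^*/\rho=a+O(\|h\|^2)$. This is trivial if $a=0$. If $a>0$, it follows from $\rho\to a$ and

$$0\le2(\rho a-s^Ts^*)\le\rho^2+a^2-2s^Ts^*=\|h\|^2.$$

Second, $1-\lambda+\lambda a=q^*+O(t^2)$. If $a=1$, there is no error. If $a<1$, then $\lambda\le e^{(\rho-1)/t}=O(t^2)$. If $a>1$, then $1-\lambda\le e^{(1-\rho)/t}=O(t^2)$.

Thus $q-q^*-q'h=O(\|h\|^2)$. The last formula in (3.3) gives

$$q\,(p-p^*-p'h)=(q-q^*)(p-p^*)-(q-q^*-q'h)\,p.$$

The right side is $O(\|h\|^2)$ by Proposition 3.1(i), and $q>1$. ∎

## 4. Convergence of the smoothing Newton method

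For $z=(t,x,y)\in R\times R^n\times R^{md}$ define

$$H(z)=\begin{pmatrix}t\\ Ay-tx\\ y-p(t,y+r(x))\end{pmatrix},\qquad\psi(z)=\|H(z)\|^2,$$

where $p(t,\cdot)$ acts on each block. Then $H(z)=0$ means that $t=0$ and (2.4) holds.

The map $H$ is a sum of polynomial terms and copies of $p$ composed with affine maps. Hence, if $H(z^*)=0$ and $z\to z^*$ with $t>0$, Propositions 3.1 and 3.2 give

$$H'(z)=O(1),\qquad H(z)=O(\|z-z^*\|),\qquad H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2). \tag{4.1}$$

The parameters of the method are $\gamma,\delta\in(0,1)$, $\sigma\in(0,1/2)$, and $\bar t>0$, with $c:=\gamma\bar t<1$. Put $\bar z=(\bar t,0,0)$ and $\beta(z)=\gamma\min\{1,\psi(z)\}$.

ALGORITHM 4.1 (Qi and Zhou [15]).

Step 0. Take any $(x^0,y^0)$. Set $z^0=(\bar t,x^0,y^0)$ and $k=0$.

Step 1. Put $z=z^k$. Stop if $H(z)=0$.

Step 2. Find $\Delta z$ from

$$H(z)+H'(z)\Delta z=\beta(z)\bar z. \tag{4.2}$$

Step 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

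$$\psi(z+\alpha\Delta z)\le[1-2\sigma(1-c)\alpha]\,\psi(z). \tag{4.3}$$

Step 4. Set $z^{k+1}=z+\alpha_k\Delta z$, increase $k$ by one, and return to Step 1.

LEMMA 4.1. *If $t>0$, then $H'(z)$ is nonsingular.*

*Proof.* Let $P=\mathrm{Diag}(p'_s(t,y_i+r_i(x)))$. A null vector of $H'(z)$ has the form $(0,u,v)$, where

$$Av=tu,\qquad v=Pg,\qquad g:=v-A^Tu. \tag{4.4}$$

Then $A^Tu=(P-I)g$ and $t\|u\|^2=v^TA^Tu$, so

$$t\|u\|^2+g^TP(I-P)g=0. \tag{4.5}$$

By Proposition 3.1(ii), $P(I-P)$ is positive definite. Hence $u$, $g$, and $v$ vanish. ∎

The next lemma is the main step of the global analysis. Let

$$\Omega=\{z:\ t>0,\ \ t\ge c\min\{1,\psi(z)\}\}.$$

LEMMA 4.2. *For every $L\ge1$, the set $\{z\in\Omega:\|H(z)\|\le L\}$ is bounded.*

*Proof.* Take $z$ in this set, put $\eta=\|H(z)\|$, and define $w$ as in Lemma 2.1. We have $t\le\eta$ and, by Proposition 3.1(i),

$$\|y-w\|\le\eta+3\sqrt m\,t\le4\sqrt m\,\eta.$$

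Since $\|w_i\|\le1$, this bounds $t$ and $y$. It also gives $\|Aw-tx\|\le K\eta$, where $K=1+4\sqrt m\|A\|$. Using (2.3) and $b^Tw\le f(0)$, and then completing the square, we obtain

$$f(x)\le f(0)+8m\eta+K\eta\|x\|-t\|x\|^2\le f(0)+8mL+\frac{K^2\eta^2}{4t}.$$

Since $z\in\Omega$, we have $\eta^2\le L^2\min\{1,\eta^2\}\le L^2t/c$. Thus $x$ lies in a fixed level set of $f$, which is bounded. ∎

LEMMA 4.3. *For every $\hat z$ with $\hat t>0$ there is $\hat\alpha>0$ such that* (4.3) *holds for all $z$ near $\hat z$ and all $\alpha\in(0,\hat\alpha]$.*

*Proof.* Near $\hat z$ the function $\psi$ is smooth, and $\Delta z$ is bounded by Lemma 4.1 and continuity. Both $t$ and $\min\{1,\psi\}$ are at most $\sqrt\psi$, so (4.2) gives

$$\psi'(z)\Delta z=-2\psi(z)+2ct\min\{1,\psi(z)\}\le-2(1-c)\psi(z).$$

Hence $\psi(z+\alpha\Delta z)\le[1-2(1-c)\alpha]\psi(z)+O(\alpha^2)$, uniformly near $\hat z$. The claim follows because $\sigma<1$ and $\psi(z)\ge t^2$ is bounded away from zero there. ∎

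We can now prove the two parts of the main result.

THEOREM 4.4 ([15, Theorem 4.6]). *Algorithm* 4.1 *is well defined and generates an infinite sequence $\{z^k\}$ with the following properties.*

(i) *The sequence is bounded, and so has an accumulation point.*

(ii) *$H(z^k)\to0$ and $t^k\to0$. Every accumulation point is a zero $(0,x^*,y^*)$ of $H$, where $x^*$ solves* (1.1) *and $y^*$ solves* (2.1).

(iii) *If* (1.1) *has only one solution, then $x^k$ converges to it.*

*Proof.* Since $\gamma<1$, we have $z^0\in\Omega$. Suppose that $z^k\in\Omega$. Then $H(z^k)\ne0$, and $z^{k+1}$ exists by Lemmas 4.1 and 4.3. The first row of (4.2) gives

$$t^{k+1}=(1-\alpha_k)t^k+\alpha_kc\min\{1,\psi(z^k)\}\ge c\min\{1,\psi(z^k)\}>0.$$

As $\psi(z^{k+1})\le\psi(z^k)$, it follows that $z^{k+1}\in\Omega$. So the sequence is infinite, and Lemma 4.2 proves (i).

Let $z^*$ be any accumulation point. If $t^*>0$, then by Lemma 4.3 the step lengths are bounded away from zero along a subsequence converging to $z^*$. Then (4.3) forces $\psi(z^k)\to0$, contrary to $\psi(z^*)\ge(t^*)^2$. Hence $t^*=0$, and the inequality defining $\Omega$ gives $\psi(z^*)=0$ in the limit. Since $\psi(z^k)$ is monotone, it tends to zero. Optimality follows from (2.4). This proves (ii), and (iii) follows from (i) and (ii). ∎

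Let $\mathcal A(z^*)$ be the set of all limits of $H'(z)$ along sequences $z\to z^*$ with $t>0$.

THEOREM 4.5 ([15, Theorem 4.8]). *Let $z^*$ be an accumulation point of $\{z^k\}$ such that every matrix in $\mathcal A(z^*)$ is nonsingular. Then $z^k\to z^*$ and $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.*

*Proof.* By Theorem 4.4, $H(z^*)=0$. Let $z\to z^*$ with $t>0$. Since $H'(z)$ is bounded and all its limits are nonsingular, $H'(z)^{-1}=O(1)$. Put $h=z-z^*$ and $Q=H(z)-H'(z)h$. By this definition and (4.2),

$$h=H'(z)^{-1}\big(H(z)-Q\big),\qquad h+\Delta z=H'(z)^{-1}\big(\beta(z)\bar z-Q\big).$$

By (4.1), both $Q$ and $\beta(z)$ are $O(\|h\|^2)$. The two identities therefore give

$$\|h\|=O(\|H(z)\|),\qquad\|z+\Delta z-z^*\|=O(\|h\|^2). \tag{4.6}$$

The first component of $z+\Delta z$ is $\beta(z)\bar t>0$. So (4.1) applies at this point too, and

$$\psi(z+\Delta z)=O(\|h\|^4)=O(\psi(z)^2).$$

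Since $1-2\sigma(1-c)>0$, there is a ball about $z^*$ in which, for $t>0$, the step $\alpha=1$ satisfies (4.3) and at least halves the distance to $z^*$. Some iterate enters this ball. The sequence then stays there and converges to $z^*$, at the rate given by (4.6). ∎

## 5. Sufficient conditions for quadratic convergence

For a zero $z^*=(0,x^*,y^*)$ of $H$, let $M_0=\{i:r_i(x^*)=0\}$ and $\bar A=[A_i,\ i\in M_0]$. The hypotheses below are nondegeneracy conditions of a familiar kind; cf. [9, 15].

THEOREM 5.1. *Let $z^*$ be an accumulation point of $\{z^k\}$. Suppose that $\|y_i^*\|<1$ for $i\in M_0$ and that the columns of $\bar A$ are linearly independent; both conditions are vacuous if $M_0=\emptyset$. Suppose also that either*

(a) *$\bar A$ is square, or*

(b) *$x^*$ is the only solution of* (1.1).

*Then every matrix in $\mathcal A(z^*)$ is nonsingular, and $z^k\to z^*$ quadratically.*

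*Proof.* Let $s_i^*=y_i^*+r_i(x^*)$. If $i\in M_0$, then $\|s_i^*\|<1$. If $i\notin M_0$, then (2.4) shows that $\|s_i^*\|>1$, that $y_i^*=s_i^*/\|s_i^*\|$, and that $r_i(x^*)$ is a positive multiple of $y_i^*$. As $z\to z^*$, the weight $\lambda$ in (3.4) tends to 0 in the first case and to 1 in the second. Thus the limit $P$ of the matrices in Lemma 4.1 has the blocks

$$P_i=I_d\quad(i\in M_0),\qquad P_i=\frac{I_d-y_i^*(y_i^*)^T}{\|s_i^*\|}\quad(i\notin M_0).$$

A null vector of $V\in\mathcal A(z^*)$ has the form $(0,u,v)$ and satisfies (4.4) and (4.5) with $t=0$. Since $P(I-P)$ is positive semidefinite, $P(I-P)g=0$. Hence

$$(I-P)v=0,\qquad PA^Tu=0.$$

The first equation gives $v_i=0$ for $i\notin M_0$. Then $Av=0$ and the independence assumption give $v=0$.

The second equation says that $A_i^Tu=0$ for $i\in M_0$ and that $A_i^Tu$ is a multiple of $y_i^*$ for $i\notin M_0$. In case (a), $u=0$ follows at once. In case (b), take a small $\varepsilon>0$. Then $r_i(x^*+\varepsilon u)$ is zero for $i\in M_0$ and is a positive multiple of the unit vector $y_i^*$ otherwise. Therefore

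$$f(x^*+\varepsilon u)=(y^*)^Tr(x^*+\varepsilon u)=b^Ty^*=f(x^*),$$

and again $u=0$. So $V$ is nonsingular, and Theorem 4.5 applies. ∎

Case (a) is [15, Theorem 4.12]. Case (b) with $M_0=\emptyset$ is [15, Theorem 4.11] with uniqueness added.

## 6. A counterexample

Nothing above depends on this section. Proposition 4.9 and Theorem 4.11 of [15] assert that $M_0=\emptyset$ alone implies nonsingularity and quadratic convergence of the whole sequence. Consider the data

$$n=d=m=2,\qquad A_1=A_2=I_2,\qquad b_1=(2,0),\qquad b_2=(-2,0), \tag{6.1}$$

which satisfy all the standing assumptions of [15]. The minimizers form the segment $[-2,2]\times\{0\}$. Let $J=[0.9,1.1]$.

PROPOSITION 6.1. *For the data* (6.1), *fix $\gamma,\delta\in(0,1)$ and $\sigma\in(0,1/4]$. For every sufficiently small $\bar t$ there is a starting point $(x^0,y^0)$ such that the first coordinate $\xi_k$ of $x^k$ satisfies $(-1)^k\xi_k\in J$ for all $k$.*

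This sequence does not converge, although $M_0=\emptyset$ at each of its accumulation points. Hence [15, Theorem 4.11] fails, and by Theorem 4.5 so does [15, Proposition 4.9].

*Proof.* We compute the Newton step near the solution set in scaled coordinates and then choose the starting point by nested intervals.

*Scaled coordinates.* Introduce $\varepsilon,\mu>0$, $\xi\in R$, and $\zeta\in R^4$ by

$$t=\mu\varepsilon^2,\quad x=(\xi,\ \varepsilon(\xi+\zeta_1)),\quad y_1=(1+\varepsilon\zeta_2,\ \varepsilon),\quad y_2=(-1+\varepsilon\zeta_3,\ \varepsilon(\zeta_4-1)).$$

Order symbols refer to $(\varepsilon,\mu,\bar t)\to0$ and are uniform for $|\xi|\le1.6$, $\|\zeta\|\le1$. Upper signs belong to $i=1$ and lower signs to $i=2$. Put

$$a_i=3\mp\xi,\qquad\theta_1=\frac{1-\xi-\zeta_1}{a_1},\qquad\theta_2=\frac{\zeta_4-1-\xi-\zeta_1}{a_2}.$$

Then $s_i:=y_i+r_i(x)=(\pm a_i+O(\varepsilon),\ \varepsilon a_i\theta_i)$. Since $a_i\ge1.4$, the values of $p$ and $p'$ at $(t,s_i)$ differ from those of $s/\rho$ and its derivative by terms exponentially small in $1/t$. Therefore $\partial_tp=O(t)$ and

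$$p=\begin{pmatrix}\pm(1-\varepsilon^2\theta_i^2/2)+o(\varepsilon^2)\\ \varepsilon\theta_i+o(\varepsilon)\end{pmatrix},\qquad p'_s=\frac1{a_i}\begin{pmatrix}\varepsilon^2\theta_i^2+o(\varepsilon^2)&\mp\varepsilon\theta_i+o(\varepsilon)\\ \mp\varepsilon\theta_i+o(\varepsilon)&1+o(1)\end{pmatrix}.$$

It follows that $\psi(z)=\varepsilon^2(\Psi(\xi,\zeta)+o(1))$, where $\Psi$ is continuous and $\Psi(\xi,0)=4/a_1^2+4/a_2^2$.

*The Newton step.* Let $z^+=z+\Delta z$. Equation (4.2) says that $t^+=c\psi(z)=o(\varepsilon^2)$ and

$$y_1^++y_2^+=t^+x+t\Delta x,\qquad y_i^+=p+\Delta t\,\partial_tp+p'_s(\Delta y_i-\Delta x).$$

Substitute $x^+=(\xi+D,\ \varepsilon X)$ and $y_i^+=(\pm(1+\varepsilon^2g_i),\ \varepsilon v_i)$. Cancel the constants $\pm1$, and divide first coordinates by $\varepsilon^2$ and second coordinates by $\varepsilon$. This gives six linear equations for $D,X,g_1,g_2,v_1,v_2$. Their coefficients and right sides differ by $o(1)$ from those of

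$$g_1=g_2,\qquad v_1+v_2=0,\qquad v_i=\theta_i+N_i,\qquad g_i=-\theta_i^2/2-\theta_iN_i,$$

where $N_i=(v_i-X\pm\theta_iD)/a_i-\theta_i$. The last two equations are equivalent to

$$(a_i-1)v_i+X=\pm\theta_iD,\qquad g_i=\theta_i^2/2-\theta_iv_i.$$

If $\theta_1+\theta_2\ne0$, the limiting system therefore has a unique solution, with

$$v:=v_1=-v_2=\frac{\theta_1-\theta_2}2,\qquad D=\frac{4v}{\theta_1+\theta_2},\qquad X=v(\xi+D). \tag{6.2}$$

From now on $v$ and $T:=\xi+D$ denote the functions of $(\xi,\zeta)$ given by (6.2). At $\zeta=0$,

$$\theta_1+\theta_2=\frac{-4\xi}{9-\xi^2},\qquad v=\frac{3-\xi^2}{9-\xi^2},\qquad T=2\xi-\frac3\xi.$$

So for $|\xi|\in J$ and $\zeta=0$ we have

$$\theta_1+\theta_2\ne0,\qquad\tfrac15<v<\tfrac13,\qquad|T|<1.6,\qquad\Psi(\xi,\zeta)>1,\qquad\Psi(T,0)<3,$$

and

$$-\mathrm{sign}(\xi)\,T>1.1\ \text{ if }|\xi|=0.9,\qquad-\mathrm{sign}(\xi)\,T<0.9\ \text{ if }|\xi|=1.1. \tag{6.3}$$

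Fix $\nu\in(0,1)$ so small that all these relations persist for $|\xi|\in J$, $\|\zeta\|\le\nu$. On this compact set the limiting system is uniformly nonsingular. By (6.2), the coordinates of $z^+$ then satisfy

$$\xi^+=T+o(1),\qquad\varepsilon^+=\varepsilon(v+o(1)),\qquad\zeta^+=o(1),\qquad\mu^+=O(\bar t).$$

In particular,

$$\frac{\psi(z^+)}{\psi(z)}=\frac{v^2\Psi(T,0)}{\Psi(\xi,\zeta)}+o(1)\le\frac13+o(1),$$

whereas $1-2\sigma(1-c)>1/2$.

Consequently there is $\kappa>0$ such that, for all sufficiently small $\bar t$, three statements hold at every point of

$$W=\{z:\ |\xi|\in J,\ \|\zeta\|\le\nu,\ 0<\varepsilon\le\kappa,\ 0<\mu\le\kappa\}:$$

- the full step is accepted;
- $z^+\in W$ whenever $|\xi^+|\in J$;
- (6.3) holds with $\xi^+$ in place of $T$.

*The starting point.* Assume also that $\bar t\le\kappa^3$. Start with $\varepsilon=\kappa$, $\mu=\bar t/\kappa^2$, $\zeta=0$, and $\xi_0\in J_0:=J$. Suppose that $\xi_0\mapsto z^k$ maps a compact interval $J_k$ continuously into $W$, and that $(-1)^k\xi_k$ maps $J_k$ onto $J$. This is true for $k=0$.

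The full step is taken, so $z^{k+1}$ is continuous on $J_k$. By (6.3), $(-1)^{k+1}\xi_{k+1}$ takes values on both sides of $J$. It therefore maps some compact subinterval $J_{k+1}\subset J_k$ onto $J$, and $z^{k+1}\in W$ on this subinterval. Any $\xi_0\in\bigcap_kJ_k$ has the required property. ∎

## 7. Conclusions

When $A$ has rank $n$, the global convergence of the Qi–Zhou method follows from the inequality (2.3) and a standard line search argument. The quadratic rate, at an accumulation point with nonsingular limiting Jacobians, follows from the identity (3.5). Nonvanishing of all the norms at an accumulation point gives the quadratic rate when the minimizer is unique. Without uniqueness it does not even guarantee that the iterates converge.

## REFERENCES

[1] K. D. Andersen, *An efficient Newton barrier method for minimizing a sum of Euclidean norms*, SIAM J. Optim., 6 (1996), pp. 74–95.

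[2] K. D. Andersen, E. Christiansen, A. R. Conn, and M. L. Overton, *An efficient primal-dual interior-point method for minimizing a sum of Euclidean norms*, SIAM J. Sci. Comput., 22 (2000), pp. 243–262.

[3] C. Charitha, J. Dutta, and D. R. Luke, *Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities*, arXiv:1410.3695.

[4] X. Chen, Z. Nashed, and L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal., 38 (2000), pp. 1200–1216.

[5] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

[6] A. Fischer, *Solution of monotone complementarity problems with locally Lipschitzian functions*, Math. Programming, 76 (1997), pp. 513–532.

[7] B. Kummer, *Newton's method for non-differentiable functions*, in Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

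[8] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Programming, 103 (2005), pp. 127–152.

[9] M. L. Overton, *A quadratically convergent method for minimizing a sum of Euclidean norms*, Math. Programming, 27 (1983), pp. 34–63.

[10] H.-D. Qi, *A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions*, SIAM J. Optim., 10 (2000), pp. 315–330.

[11] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res., 18 (1993), pp. 227–244.

[12] L. Qi, D. Sun, and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Programming, 87 (2000), pp. 1–35.

[13] L. Qi, D. Sun, and G. Zhou, *A primal-dual algorithm for minimizing a sum of Euclidean norms*, J. Comput. Appl. Math., 138 (2002), pp. 127–150.

[14] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Programming, 58 (1993), pp. 353–367.

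[15] L. Qi and G. Zhou, *A smoothing Newton method for minimizing a sum of Euclidean norms*, SIAM J. Optim., 11 (2000), pp. 389–410.

[16] D. Sun, *A regularization Newton method for solving nonlinear complementarity problems*, Appl. Math. Optim., 40 (1999), pp. 315–339.

[17] G. Zhou, K. C. Toh, and D. Sun, *Globally and quadratically convergent algorithm for minimizing the sum of Euclidean norms*, J. Optim. Theory Appl., 119 (2003), pp. 357–377.
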